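# A Short Proof of Strong Convergence for a Double Inertial Extragradient-like Method with VIP and CFPP Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Ceng, Zheng and Wang proposed a double inertial extragradient-like method for convex bilevel optimization, constrained by a variational inequality problem (VIP) and a common fixed point problem (CFPP) for finitely many nonexpansive mappings. We give a short, self-contained proof of their strong convergence theorem under their hypotheses. In particular, the constraints have a common solution, the VIP operator is Lipschitzian and pseudomonotone with sequentially weakly lower semicontinuous norm, and the linesearch steps stay away from zero. The proof considers only indices along which the distance to the selected solution tends to its upper limit. This property passes to the preceding indices, and so identifies weak limits as solutions of all the constraints. No auxiliary lemma on real sequences and no division into monotone and nonmonotone cases is needed.

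**Keywords:** viscosity approximation; subgradient extragradient method; pseudomonotone mapping; cyclic control; strong convergence

**MSC:** 47H05; 47H10; 65K15; 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $P_C$ be the projection onto $C$. For $A:\mathcal H\to\mathcal H$, the VIP asks for $x\in C$ with $\langle Ax,\xi-x\rangle\ge0$ for all $\xi\in C$. Its solution set is denoted by $\mathrm{VI}(C,A)$, and the fixed-point set of a mapping $T$ by $\mathrm{Fix}(T)$.

Korpelevich's extragradient method [1] treats the VIP with two projections onto $C$ per step. Censor, Gibali and Reich [2] replaced the second by a projection onto a half-space. Ceng, Petruşel, Qin and Yao [3] combined this with inertia, Moudafi's viscosity method [4], and a cyclic sweep through nonexpansive mappings $T_1,\dots,T_N$.

A second line of work concerns the bilevel problem
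$$\min_{x\in S_*}\omega(x),\qquad S_*:=\operatorname{argmin}(f+g),$$
with $f,g$ convex and $\omega$ strongly convex. Its basic tool is the operator $FB_\alpha:=\mathrm{prox}_{\alpha g}(I-\alpha\nabla f)$. Following Bello Cruz and Nghia [5], the step $\alpha$ can be found by a linesearch. Wattanataweekul, Janngam and Suantai [6] use the following one (see also [7]).

**Linesearch C.** Given $x\in\mathcal H$, $\sigma,\delta>0$ and $\theta\in(0,1)$, return the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy
$$\frac\alpha2\big(\|\nabla f(x)-\nabla f(z)\|+\|\nabla f(z)-\nabla f(y)\|\big)\le\delta\big(\|x-z\|+\|z-y\|\big).\tag{1}$$

Zeng, Ceng, Zheng and Wang [8] merged the two lines into Algorithm 1 below. Their main result, [8, Theorem 1], is strong convergence to a point $x^*$ satisfying all the constraints. Their proof treats separately the case where $d_n=\|x_n-x^*\|$ is eventually nonincreasing, using the recursion lemma of Xu and Kim [9], and the opposite case, using Maingé's lemma [10].

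The lemma of Saejung and Yotkaew [11] is the usual way to shorten such proofs; recent devices of the same kind are [12, Lemma 3.1] and [13, Lemma 2.2]. Applied directly, these give vanishing residuals along selected indices. For a cyclic sweep this is not enough, because the selected indices might all use the same $T_i$.

The same issue arises in [8]. Lemma 12 there assumes limits along the whole sequence, whereas the nonmonotone case supplies them only along Maingé's indices, so for $N\ge2$ that case appears to need a further argument. Gibali, Reich and Zalas [14, Theorem 2.17] and Cegielski, Reich and Zalas [15, Section 6.2] handle cyclic sweeps through windows of consecutive indices. They impose regularity conditions that are not assumed in [8].

We select indices with $d_{n_k}\to\limsup_n d_n$. Since $d_n$ can rise only by $o(1)$ in one step, the indices $n_k-1$ have the same property, and the residuals vanish there. Repeating this $N$ times reaches every $T_i$. A one-line induction then finishes the proof. The selection is a discrete relative of the fluctuation lemma [16], and propagation from an upper limit also occurs in the proof of Suzuki's lemma [17].

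Section 2 records two standard facts. Section 3 proves the theorem, and Section 4 deduces the bilevel result. Lemmas 1–4 are known in substance and are proved here so that no step rests on [8]. The simplification lies in Lemmas 5 and 6 and in the proof of Theorem 1.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The operator $A$ is *pseudomonotone* if $\langle Aa,b-a\rangle\ge0$ implies $\langle Ab,b-a\rangle\ge0$ for all $a,b\in\mathcal H$. We use the identity
$$2\langle a-b,b-p\rangle=\|a-p\|^2-\|b-p\|^2-\|a-b\|^2\tag{2}$$
and the usual inequalities for projections and proximity operators [18]:
$$\langle a-P_Ca,\xi-P_Ca\rangle\le0\quad(\xi\in C),$$
$$\alpha\big(g(b)-g(p)\big)\le\langle a-b,b-p\rangle\quad(b=\mathrm{prox}_{\alpha g}a,\ p\in\mathcal H).$$

The first lemma contains the demiclosedness principle [19].

**Lemma 1.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $h_k\rightharpoonup h$ and $h_k-Th_k\to0$, then $Th=h$.*

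**Proof.** We have $\mathrm{Fix}(T)=\bigcap_{a\in\mathcal H}\{x:\|Ta-x\|\le\|a-x\|\}$, and each of these sets is defined by an affine inequality. Next, $\|h_k-Th\|\le\|h_k-h\|+o(1)$, so
$$\|h-Th\|^2=\|h_k-Th\|^2-\|h_k-h\|^2-2\langle h_k-h,h-Th\rangle\le o(1).\qquad\square$$

Part (i) of the next lemma is Minty's lemma. Part (ii) condenses the perturbation argument of Vuong [20], a version of which is used in [8].

**Lemma 2.** *Let $A$ be continuous and pseudomonotone.*

*(i) $\mathrm{VI}(C,A)=\{x\in C:\langle A\xi,\xi-x\rangle\ge0\ \ \forall\xi\in C\}$. In particular, this set is closed and convex.*

*(ii) Suppose $C\ni h_k\rightharpoonup h$, $\|Ah\|\le\liminf_k\|Ah_k\|$, and $\liminf_k\langle Ah_k,\xi-h_k\rangle\ge0$ for each $\xi\in C$. Then $h\in\mathrm{VI}(C,A)$.*

**Proof.** (i) Pseudomonotonicity gives "$\subset$". Conversely, replace $\xi$ by $x+t(\xi-x)$, divide by $t$, and let $t\downarrow0$.

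(ii) Since $C$ is weakly closed, $h\in C$. If $Ah=0$, we are done. Otherwise $\liminf_k\|Ah_k\|>0$, so for $\xi\in C$,
$$\xi_k:=\xi+\frac{\max\{0,\langle Ah_k,h_k-\xi\rangle\}}{\|Ah_k\|^2}\,Ah_k\to\xi .$$
By construction $\langle Ah_k,\xi_k-h_k\rangle\ge0$, hence $\langle A\xi_k,\xi_k-h_k\rangle\ge0$. In the limit, $\langle A\xi,\xi-h\rangle\ge0$, and (i) applies. $\square$

## 3. Convergence Analysis

We make the following standing assumptions.

- **(A1)** $f,g:\mathcal H\to\mathbf R$ are convex and lower semicontinuous, and $f$ is differentiable.
- **(A2)** $A:\mathcal H\to\mathcal H$ is $L$-Lipschitzian and pseudomonotone, and $\|Ah\|\le\liminf_k\|Ah_k\|$ whenever $C\ni h_k\rightharpoonup h$.
- **(A3)** $T_1,\dots,T_N:\mathcal H\to\mathcal H$ are nonexpansive, and $F:\mathcal H\to\mathcal H$ is $\kappa$-Lipschitzian with $0\le\kappa<1$.
- **(A4)** $\Omega:=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)\cap S_*\ne\emptyset$.

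Put $\Psi:=f+g$, and let $T_n:=T_i$ when $n\equiv i\pmod N$.

**Algorithm 1** ([8, Algorithm 3]). Choose $x_0,x_1\in\mathcal H$, $\sigma,\lambda_1>0$, $\delta\in(0,\frac18)$, $\theta,\mu\in(0,1)$, and bounded nonnegative sequences $\{\mu_n\},\{\rho_n\},\{\beta_n\},\{\gamma_n\},\{\tau_n\}$. For $n\ge1$, perform the following steps.

**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\mu_n,\gamma_n\tau_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** Obtain $\alpha_n$ from Linesearch C at $w_n$. Set $z_n=FB_{\alpha_n}(w_n)$ and $y_n=FB_{\alpha_n}(z_n)$.

**Step 3.** Set $q_n=T_ny_n+\delta_n(T_ny_n-T_nx_{n-1})$, where $\delta_n=\min\{\rho_n,\gamma_n\tau_n/\|y_n-x_{n-1}\|\}$.

**Step 4.** Set $u_n=P_C(q_n-\lambda_nAq_n)$ and $v_n=P_{C_n}(q_n-\lambda_nAu_n)$, where
$$C_n=\{v\in\mathcal H:\langle q_n-\lambda_nAq_n-u_n,v-u_n\rangle\le0\}.$$

**Step 5.** Set $x_{n+1}=\gamma_nFx_n+\beta_nx_n+(1-\beta_n-\gamma_n)v_n$ and
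$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \mu\,\frac{\|q_n-u_n\|^2+\|u_n-v_n\|^2}{2\langle Aq_n-Au_n,v_n-u_n\rangle}\Big\}.$$

In all three minima, a quotient whose denominator is not positive is read as $+\infty$.

**Condition 1.**

- **(C1)** $\alpha_n\ge a_1>0$ for all $n$.
- **(C2)** $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.
- **(C3)** $\beta_n+\gamma_n\le1$, $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ and $\tau_n\to0$.

**Remark 1.** As in [8], the theorem concerns a sequence generated by the algorithm, and (C1) is a hypothesis on the steps that the linesearch returns. The paper [8] also assumes $\alpha_n\le a_2<1$, and that $\nabla f$ is bounded and uniformly continuous on bounded sets. We do not use these assumptions.

Assume (A1)–(A4) and Condition 1 for the rest of this section. By Lemmas 1 and 2, $\Omega$ is closed and convex. Hence the contraction $P_\Omega F$ has a unique fixed point $x^*$, and
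$$\langle Fx^*-x^*,x-x^*\rangle\le0\qquad\forall x\in\Omega.\tag{3}$$
The two inertial terms enter the proof only through the bounds
$$\|w_n-x_n\|\le\gamma_n\tau_n,\qquad\|q_n-T_ny_n\|\le\gamma_n\tau_n.\tag{4}$$

We begin with the one-step estimates for Step 2 (cf. [5,6]) and Step 4 (cf. [2,3]).

**Lemma 3.** *For every $n$,*
$$\|y_n-x^*\|^2\le\|w_n-x^*\|^2-(1-8\delta)\big(\|w_n-z_n\|^2+\|z_n-y_n\|^2\big)-2a_1\big(\Psi(z_n)-\Psi(x^*)\big).$$

**Proof.** Let $\alpha=\alpha_n$ and $b=FB_\alpha(a)$. Add the inequalities
$$\begin{aligned}
\alpha\big(g(b)-g(x^*)\big)&\le\langle a-\alpha\nabla f(a)-b,\ b-x^*\rangle,\\
\alpha\big(f(b)-f(a)\big)&\le\alpha\langle\nabla f(b),b-a\rangle,\\
\alpha\big(f(a)-f(x^*)\big)&\le\alpha\langle\nabla f(a),a-x^*\rangle,
\end{aligned}$$
and use (2) to get
$$\|b-x^*\|^2\le\|a-x^*\|^2-\|a-b\|^2-2\alpha\big(\Psi(b)-\Psi(x^*)\big)+2\alpha\langle\nabla f(b)-\nabla f(a),b-a\rangle.$$
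Sum this over $(a,b)=(w_n,z_n)$ and $(a,b)=(z_n,y_n)$. By (1), the two last terms total at most
$$4\delta\big(\|w_n-z_n\|+\|z_n-y_n\|\big)^2\le8\delta\big(\|w_n-z_n\|^2+\|z_n-y_n\|^2\big).$$
Since $\Psi\ge\Psi(x^*)$ and $\alpha\ge a_1$, the claim follows. $\square$

**Lemma 4.** *We have $\lambda_n\ge\lambda:=\min\{\lambda_1,\mu/L\}$ for all $n$, and there is $n_0$ such that for $n\ge n_0$,*
$$\|v_n-x^*\|^2\le\|q_n-x^*\|^2-\tfrac{1-\mu}2\big(\|q_n-u_n\|^2+\|u_n-v_n\|^2\big).$$

**Proof.** The quotient in Step 5, including the factor $\mu$, is at least $\mu/L$. So $\{\lambda_n\}$ is nonincreasing and bounded below by $\lambda$, and $\lambda_n/\lambda_{n+1}\to1$. From $x^*\in C\subset C_n$, from $v_n\in C_n$, and from Lemma 2(i), respectively,
$$\begin{aligned}
\langle q_n-\lambda_nAu_n-v_n,\ v_n-x^*\rangle&\ge0,\\
\langle q_n-\lambda_nAq_n-u_n,\ u_n-v_n\rangle&\ge0,\\
\lambda_n\langle Au_n,u_n-x^*\rangle&\ge0.
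\end{aligned}$$
Adding these and using (2) twice gives
$$\|v_n-x^*\|^2\le\|q_n-x^*\|^2-\|q_n-u_n\|^2-\|u_n-v_n\|^2+2\lambda_n\langle Aq_n-Au_n,v_n-u_n\rangle.$$
By Step 5, the last term is at most $\mu\frac{\lambda_n}{\lambda_{n+1}}(\|q_n-u_n\|^2+\|u_n-v_n\|^2)$. Finally, $\mu\frac{\lambda_n}{\lambda_{n+1}}\le\frac{1+\mu}2$ for large $n$. $\square$

Put $d_n:=\|x_n-x^*\|$ and $e_n:=(x_n-x^*)/d_n$, with $e_n:=0$ if $d_n=0$. Collect the residuals in the nonnegative number
$$R_n:=\|w_n-z_n\|^2+\|z_n-y_n\|^2+\|q_n-u_n\|^2+\|u_n-v_n\|^2+\|v_n-x_n\|^2+\Psi(z_n)-\Psi(x^*).$$

**Lemma 5.** *The sequence $\{x_n\}$ is bounded, and there is $c>0$ such that for all large $n$,*
$$d_{n+1}\le d_n+\gamma_n\big[\langle Fx^*-x^*,e_{n+1}\rangle+2\tau_n-(1-\kappa)d_n\big],\tag{5}$$
$$d_{n+1}^2\le d_n^2-cR_n+o(1).\tag{6}$$

**Proof.** For $n\ge n_0$, Lemmas 3 and 4 and (4) give
$$\|v_n-x^*\|\le\|q_n-x^*\|\le\|y_n-x^*\|+\gamma_n\tau_n\le\|w_n-x^*\|+\gamma_n\tau_n\le d_n+2\gamma_n\tau_n.\tag{7}$$
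Taking the inner product of
$$x_{n+1}-x^*=\gamma_n(Fx^*-x^*)+\gamma_n(Fx_n-Fx^*)+\beta_n(x_n-x^*)+(1-\beta_n-\gamma_n)(v_n-x^*)$$
with $e_{n+1}$ and using (7) yields (5). In turn, (5) implies
$$d_{n+1}\le\max\Big\{d_n,\ \frac{\|Fx^*-x^*\|+2\sup_j\tau_j}{1-\kappa}\Big\}.$$
So $\{x_n\}$ is bounded, as are $\{Fx_n\}$ and all the sequences in (7).

Now $x_{n+1}$ differs from $\beta_nx_n+(1-\beta_n)v_n$ by $\gamma_n(Fx_n-v_n)\to0$. Therefore
$$d_{n+1}^2=\beta_nd_n^2+(1-\beta_n)\|v_n-x^*\|^2-\beta_n(1-\beta_n)\|v_n-x_n\|^2+o(1).$$
Estimate $\|v_n-x^*\|^2$ by Lemma 4, then by $\|q_n-x^*\|^2\le\|y_n-x^*\|^2+o(1)$, then by Lemma 3, and finally by $\|w_n-x^*\|^2=d_n^2+o(1)$. Since $\beta_n$ and $1-\beta_n$ are eventually bounded away from zero, (6) follows. $\square$

Let $\ell:=\limsup_nd_n<\infty$. The next lemma is the key step.

**Lemma 6.** *Suppose $n_k\to\infty$, $d_{n_k}\to\ell$ and $x_{n_k}\rightharpoonup\bar x$. Then $d_{n_k-1}\to\ell$ and $\bar x\in\Omega$.*

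**Proof.** Write $m=n_k-1$ and let $k\to\infty$. By (6),
$$cR_m+(\ell^2-d_m^2)\le\ell^2-d_{n_k}^2+o(1)\to0.$$
Both terms on the left have nonnegative lower limit, so $R_m\to0$ and $d_m\to\ell$. By (4) and Step 5, any two of
$$y_m,\quad z_m,\quad w_m,\quad x_m,\quad x_{m+1},\quad v_m,\quad u_m,\quad q_m,\quad T_my_m$$
then differ by a sequence tending strongly to zero. In particular, they all converge weakly to $\bar x$. We check the three constraints.

*Minimization.* Weak lower semicontinuity gives $\Psi(\bar x)\le\lim\Psi(z_m)=\Psi(x^*)$, so $\bar x\in S_*$.

*The VIP.* For $\xi\in C$, the definition of $u_m$ gives $\lambda_m\langle Aq_m,\xi-u_m\rangle\ge\langle q_m-u_m,\xi-u_m\rangle$. Hence
$$\langle Au_m,\xi-u_m\rangle\ge-(L+1/\lambda)\,\|q_m-u_m\|\,\|\xi-u_m\|\to0.$$
By (A2) and Lemma 2(ii), $\bar x\in\mathrm{VI}(C,A)$.

*The CFPP.* We have shown that the indices $n_k-1$ again satisfy the hypotheses of the lemma, with the same $\bar x$. Repeating the first paragraph $N$ times gives
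$$y_{n_k-j}\rightharpoonup\bar x,\qquad y_{n_k-j}-T_{n_k-j}\,y_{n_k-j}\to0\qquad(j=1,\dots,N).$$
Given $i$, choose $j_k\in\{1,\dots,N\}$ with $n_k-j_k\equiv i\pmod N$. Lemma 1, applied to $h_k=y_{n_k-j_k}$, gives $T_i\bar x=\bar x$. $\square$

**Theorem 1** ([8, Theorem 1]). *Assume (A1)–(A4), and let $\{x_n\}$ be generated by Algorithm 1. If Condition 1 holds, then $\{x_n\}$ converges strongly to the unique point $x^*\in\Omega$ with $x^*=P_\Omega F(x^*)$.*

**Proof.** Suppose $\ell>0$, and put $\eta:=(1-\kappa)\ell/2$. For each $k\ge1$ there is an index $m=m_k\ge k$ with
$$d_{m+1}>\max\{\ell-1/k,\ d_m-\eta\gamma_m\}.\tag{8}$$
Otherwise, induction would give $d_{n+1}\le\max\{\ell-1/k,\ d_k-\eta(\gamma_k+\dots+\gamma_n)\}$ for all $n\ge k$. Since $\sum_n\gamma_n=\infty$, this would force $\limsup_nd_n\le\ell-1/k$.

By (8), $d_{m_k+1}\to\ell$. After passing to a subsequence, $x_{m_k+1}\rightharpoonup\bar x$. Lemma 6 gives $d_{m_k}\to\ell$ and $\bar x\in\Omega$. Using (8), (5) and (3), we obtain
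$$-\eta\le\limsup_{k\to\infty}\frac{d_{m_k+1}-d_{m_k}}{\gamma_{m_k}}\le\frac{\langle Fx^*-x^*,\bar x-x^*\rangle}{\ell}-(1-\kappa)\ell\le-2\eta .$$
This is impossible, so $\ell=0$. $\square$

**Remark 2.** The cyclic order is used only in the last paragraph of the proof of Lemma 6. Theorem 1 therefore holds for any order in which, for some fixed $r$, every block of $r$ consecutive iterations uses each $T_i$. One simply steps back $r$ times instead of $N$.

## 4. An Application

The bilevel result [8, Theorem 2], stated there in $\mathbf R^n$, follows at once.

**Theorem 2.** *Let $\omega:\mathcal H\to\mathbf R$ be $\nu$-strongly convex with $L_\omega$-Lipschitzian gradient, and let $0<s<2/L_\omega$. Let $f$, $g$, $A$ and the $T_i$ satisfy (A1)–(A4), and let $\{x_n\}$ be generated by Algorithm 1 with $F=I-s\nabla\omega$. If Condition 1 holds, then $\{x_n\}$ converges strongly to the unique minimizer of $\omega$ over $\Omega$.*

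**Proof.** For $a,b\in\mathcal H$, put $G=\nabla\omega(a)-\nabla\omega(b)$. The Baillon–Haddad theorem [18] states that $\|G\|^2\le L_\omega\langle G,a-b\rangle$, and strong convexity gives $\langle G,a-b\rangle\ge\nu\|a-b\|^2$. Thus
$$\|Fa-Fb\|^2\le\big(1-s\nu(2-sL_\omega)\big)\|a-b\|^2,$$
so $F$ is a contraction and Theorem 1 applies. Inequality (3) now reads $\langle\nabla\omega(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$. Hence $x^*$ minimizes $\omega$ over $\Omega$, and strong convexity gives uniqueness. $\square$

## 5. Conclusions

Under (A1)–(A4) and Condition 1, strong convergence of Algorithm 1 follows from two inequalities. Inequality (6) shows that weak limits of iterates at asymptotically maximal distance from $x^*$ satisfy every constraint. Inequality (5) gives boundedness and then shows that this distance is zero. The argument avoids the lemmas of Maingé and of Xu and Kim, the accompanying case distinction, and the closedness of the subdifferential graph. It covers every $N\ge1$ in the same way.

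## References

1. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metod.* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
3. Ceng, L.C.; Petruşel, A.; Qin, X.; Yao, J.C. A modified inertial subgradient extragradient method for solving pseudomonotone variational inequalities and common fixed point problems. *Fixed Point Theory* **2020**, *21*, 93–108.
4. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
5. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
6. Wattanataweekul, R.; Janngam, K.; Suantai, S. A novel double inertial viscosity algorithm for convex bilevel optimization problems applied to image restoration problems. Manuscript, as cited in [8].
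7. Suantai, S.; Jailoka, P.; Hanjing, A. An accelerated viscosity forward-backward splitting algorithm with the linesearch process for convex minimization problems. *J. Inequal. Appl.* **2021**, *2021*, 42.
8. Zeng, Y.; Ceng, L.-C.; Zheng, L.-F.; Wang, X. Modified double inertial extragradient-like approaches for convex bilevel optimization problems with VIP and CFPP constraints. *Symmetry* **2024**, *16*, 1324.
9. Xu, H.K.; Kim, T.H. Convergence of hybrid steepest-descent methods for variational inequalities. *J. Optim. Theory Appl.* **2003**, *119*, 185–201.
10. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
11. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
12. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
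13. Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
14. Gibali, A.; Reich, S.; Zalas, R. Outer approximation methods for solving variational inequalities in Hilbert space. *Optimization* **2017**, *66*, 417–437.
15. Cegielski, A.; Reich, S.; Zalas, R. Regular sequences of quasi-nonexpansive operators and their applications. *arXiv* **2017**, arXiv:1710.00534.
16. Hirsch, W.M.; Hanisch, H.; Gabriel, J.-P. Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior. *Comm. Pure Appl. Math.* **1985**, *38*, 733–753.
17. Suzuki, T. Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. *J. Math. Anal. Appl.* **2005**, *305*, 227–239.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
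19. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, *73*, 591–597.
20. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, *176*, 399–409.
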